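# Exact Learning in Parallel from Random Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty (1997) asked whether the classes that resist exact learning in parallel become learnable in parallel when counterexamples are drawn from a distribution. We show that no distribution achieves this for read-once DNF, 2-DNF, monotone DNF or monotone read-once formulas, even with membership queries and unlimited computation. For a sufficiently large polynomial number of processors, our bounds on the number of query steps are tight, and the uniform distribution attains them. For learners without membership queries, we characterize the number of steps for every class and distribution, up to one step and a polynomial change in the number of processors.

**Keywords:** parallel learning, exact learning, random counterexamples, PEC-learning

## 1. Summary of results

Angluin et al. (1993) asked whether parallelism can substantially speed up learning from queries. Bshouty (1997) showed that several simple classes over $n$ variables need $\Omega(n/\log n)$ parallel steps with polynomially many processors. His proofs use an adversary that selects uninformative counterexamples. He therefore proposed *PEC-learning*, in which counterexamples are drawn according to a distribution $D$, and left open whether his classes are PEC-learnable in parallel.

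One good distribution for each class would give a positive answer. A negative answer must rule out all of them, including distributions designed for the class and known to the learner. We obtain the following bounds for $p$ processors, where $n^c\le p\le 2^{n/c}$ and $c$ is a sufficiently large constant depending on the class.

| Class | Parallel query steps |
|---|---|
| Read-once DNF | $\Theta(\sqrt{n/\log p})$ |
| $k$-DNF, for fixed $k\ge2$ | $\Theta(n/\log p)$ |
| Read-once formulas, monotone or not | $\Theta(n/\log p)$ |
| DNF with at most $n^a$ terms, monotone or not, for fixed $a\ge1$ | $\Theta(n/\log p)$ |
| Decision lists, halfspaces | $\Theta(n/\log p)$ |
| $s$-term DNF, for $s=O(\log n)$ and polynomial $p$ | $\Theta(s)$ |

Each lower bound holds for **every** distribution, against randomized learners with membership queries and arbitrary hypotheses. Each upper bound holds for the **uniform** distribution and uses no membership queries. Only the last class is learnable in polylogarithmically many steps with polynomially many processors. In rows three to five, the lower bound holds even if the learner chooses a new distribution for each query.

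As in Bshouty's model, computation between steps is free. For $k$-DNF, and for read-once DNF with membership queries, we also give optimal learners whose steps take polylogarithmic parallel time when $p$ is polynomial.

For an arbitrary class, we show that the number of steps without membership queries is governed by the metric $D(f\triangle g)$. Up to one step and a polynomial change in $p$, it is the depth of the deepest hierarchy of well-separated clusters in the class.

The closest earlier work concerns learners that must succeed under all distributions, so that a lower bound may select a bad one. In that setting Gavinsky & Owshanko (2004) prove that sequential PEC-learning is equivalent to exact learning. Bshouty et al. (2005) and Bshouty & Gavinsky (2002) obtain parallel algorithms by allowing a negligible error. Angluin & Dohrn (2017) and Braverman et al. (2026) study the number of sequential queries with random and order-induced counterexamples. Balcázar et al. (1994) treat parallel learning of automata against an adversary, and Vitter & Lin (1992) treat parallel PAC-learning.

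Section 2 defines the model. Section 3 proves the characterization and Section 4 gives a general upper bound. Section 5 develops a lower bound technique for arbitrary distributions, which Section 6 applies. Section 7 handles monotone read-once formulas by a second technique. Section 8 lists open problems.

## 2. Preliminary definitions

We identify a boolean function on $\{0,1\}^n$ with its set of ones. A class $C$ has at least two members, and $f\in C$ denotes the target. A distribution $D$ always gives positive probability to every point, so that
$$d(g,h)=D(g\triangle h)$$
is a metric. Diameters and distances between sets of functions refer to this metric. The uniform distribution is $U$, and $\log$ has base 2.

A *membership query* $x$ returns $f(x)$. A *$D$-equivalence query* is an arbitrary function $h$. It returns "yes" if $h=f$, and otherwise a fresh sample from $D$ conditioned on $f\triangle h$.

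A learner with $p$ processors asks at most $p$ queries in each step. It knows $C$ and $D$, may be randomized, and must output every target with probability at least $2/3$. Let $E_{C,D}(p)$ be the least number of steps using only $D$-equivalence queries. Let $ME_{C,D}(p)$ be the least number when membership queries are also allowed.

We realize the oracle as follows. Each pair of a step and a processor has its own infinite sequence of independent samples from $D$. The answer to $h$ is the first point of that sequence in $f\triangle h$. We can then run a learner on several targets with the same coins and sequences. If two targets give nonempty error sets $E,E'$ for a query, then
$$\Pr[\text{the two answers differ}]\le \frac{D(E\triangle E')}{D(E\cup E')}.\tag{1}$$
On answers inconsistent with $C$, we extend the learner arbitrarily within its bounds on steps and queries.

## 3. A characterization for parallel learning from random counterexamples

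Let $K\ge2$ be an integer. Two nonempty sets of functions $A,B$ are *$K$-separated* if
$$\operatorname{dist}(A,B)>K\max\{\operatorname{diam}A,\operatorname{diam}B\}.$$
Every nonempty set has *rank* at least 0. A set has rank at least $r+1$ if it contains $K$ pairwise $K$-separated subsets of rank at least $r$. Write $\operatorname{rank}_K(C,D)$ for the rank of $C$. Separated sets are disjoint, so this rank is at most $\log|C|$.

The definition is a metric relative of the mistake trees of Littlestone (1988), with a separation condition like that of Bartal (1996).

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every $C$, $D$, $p$ and $K$:*

1. *If $K\ge10p\log|C|$, then $E_{C,D}(p)\ge\operatorname{rank}_K(C,D)$.*
2. *If $p\ge c_0K^2\log|C|$, then $E_{C,D}(p)\le\operatorname{rank}_K(C,D)+1$.*

*In particular, suppose $\log|C|\le\mathrm{poly}(n)$. Then $E_{C,D}(p)$ is polylogarithmic for some polynomial $p$ if and only if $\operatorname{rank}_K(C,D)$ is polylogarithmic for some polynomial $K$.*

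We first describe what one step achieves. The proof uses the counting argument of Blumer et al. (1987).

**Lemma 1.** *Let $H$ be a nonempty set of functions, $R\ge1$ and $0<\beta<1$. Ask each $h\in H$ in $m=\lceil10R\ln(|H||C|/\beta)\rceil$ parallel queries. If $f\notin H$, then with probability at least $1-\beta$ the learner obtains a set $W\subseteq C$ containing $f$ such that*
$$\operatorname{dist}(h,W)>R\operatorname{diam}W\qquad\text{for all }h\in H.$$
*In particular, every $g\in W$ satisfies $d(g,f)<d(h,f)/R$ for all $h\in H$.*

**Proof:** Put $\delta=1/(5R)$. For $h\in H$, consider the functions in $C$ that disagree with $h$ on all its $m$ counterexamples. Let $g_h$ be one that is closest to $h$.

Write $E=f\triangle h$ and $E_g=g\triangle h$. If $D(E\setminus E_g)>\delta D(E)/2$, then $E_g$ contains all the counterexamples with probability at most $e^{-\delta m/2}$. Thus, with probability at least $1-\beta$, no such $g$ is selected for any $h$. Since $f$ is a candidate, $D(E_{g_h})\le D(E)$. Hence $D(E_{g_h}\setminus E)\le D(E\setminus E_{g_h})$, and $d(g_h,f)\le\delta\, d(h,f)$.

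It follows that $f$ belongs to
$$W=\{g\in C: d(g_h,g)\le\delta\, d(h,g)\text{ for all }h\in H\}.$$
Fix $h$ and let $a=d(h,g_h)>0$. By the triangle inequality, each $g\in W$ has $a/(1+\delta)\le d(h,g)\le a/(1-\delta)$. Therefore
$$R\operatorname{diam}W\le\frac{2R\delta a}{1-\delta}\le\frac a2<\operatorname{dist}(h,W).\qquad\square$$

**Proof of Theorem 1:** Let $r=\operatorname{rank}_K(C,D)$.

For part 1 we may assume $r\ge1$. The definition gives a $K$-ary tree of nested sets, of depth $r$, in which siblings are $K$-separated. Fix a representative $f_A$ of each node $A$. Choose a uniformly random path $A_0\supseteq\cdots\supseteq A_r$ and let $f=f_{A_r}$.

Given a learner with $r-1$ steps, consider an *ideal run* in which step $t$ is answered according to $f_{A_t}$. Given $A_{t-1}$, a query $h$ in that step is independent of $A_t$. At most one child $A$ of $A_{t-1}$ satisfies
$$\operatorname{dist}(h,A)\le(K/2)\operatorname{diam}A,$$
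since two such children would not be $K$-separated. If $A_t$ is any other child, then by (1) the answers for $f$ and $f_{A_t}$ differ with probability at most $2/K$.

The real and ideal runs therefore differ with probability at most $3p(r-1)/K$. Given $A_{r-1}$, the ideal output is independent of $A_r$, so it is correct with probability at most $1/K$. The learner succeeds with probability at most $3pr/K\le0.3$.

For part 2, maintain a set $V$ containing $f$, initially $C$. Let $\rho$ be its rank. We select sets $B_1,B_2,\ldots$ greedily. A subset $B\subseteq V$ of rank $\rho$ is *eligible* if $\operatorname{dist}(B,B_i)>K\operatorname{diam}B$ for every $B_i$ already selected. While an eligible set exists, select one of least diameter.

The selected diameters are nondecreasing, so the selected sets are pairwise $K$-separated. There are fewer than $K$ of them, since $V$ has rank $\rho$. Choose $h_i\in B_i$ and apply Lemma 1 to these functions, with $R=K+1$ and $\beta=1/(3(r+1))$. This takes $O(K^2\log|C|)$ queries. Unless some answer is "yes", replace $V$ by $V'=V\cap W$.

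Suppose that $V'$ has rank $\rho$. It was eligible at the start of the selection and is not eligible at the end. Let $B_i$ be the set whose selection made it ineligible. Then $\operatorname{diam}B_i\le\operatorname{diam}V'$ and $\operatorname{dist}(V',B_i)\le K\operatorname{diam}V'$. This gives
$$\operatorname{dist}(h_i,V')\le(K+1)\operatorname{diam}V',$$
contrary to Lemma 1. Thus, with probability at least $2/3$, every step either identifies $f$ or lowers the rank of a set containing $f$. After at most $r+1$ steps, $f$ has been identified. □

## 4. An upper bound for the uniform distribution

**Theorem 2.** *For every $a$ there is a $c$ such that, if $n\ge2$, $\log|C|\le n^a$ and $p\ge n^c$, then*
$$E_{C,U}(p)\le\lceil2n/\log p\rceil.$$
*More generally, for $2^{-n}\le\varepsilon<1$, error below $\varepsilon$ under $U$ is reached with probability at least $2/3$ in $\lceil2\log(1/\varepsilon)/\log p\rceil$ steps.*

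**Proof:** Start from any $h$. Apply Lemma 1 with $H=\{h\}$, $R=\sqrt p$ and $\beta=1/(6n)$. Replace $h$ by a member of $W$ and repeat. After $u$ steps the error is below $p^{-u/2}$. An error below $2^{-n}$ is zero. □

## 5. A lower bound technique for all distributions

Suppose that the target is a union of hidden sets. Random counterexamples come mostly from the heaviest sets that the learner has not yet found. To help, a distribution must give many hidden sets comparable weights. We prevent this by drawing each set from a random level of a rapidly shrinking chain.

Fix $Y\subseteq\{0,1\}^n$. A random chain of nonempty sets $Y=S_0\supseteq S_1\supseteq\cdots\supseteq S_L$ is *$\varepsilon$-thinning* if
$$\Pr[x\in S_{a+1}\mid S_0,\ldots,S_a]\le\varepsilon\qquad\text{for all }x\text{ and }a<L.$$
A *needle* is the set $S_\ell$, where $\ell$ is uniform in $\{1,\ldots,L\}$ and independent of the chain. A needle contains any fixed point with probability at most $\varepsilon$.

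**Theorem 3.** *Let $N_1,\ldots,N_L$ be independent needles from possibly different $\varepsilon$-thinning chains of length $L$ in $Y$, where $\varepsilon\le(10^4p^2L^6)^{-1}$. Let $f$ equal $N_1\cup\cdots\cup N_L$ on $Y$ and a fixed function outside $Y$. For every $D$, a learner with $p$ processors and $r\le L/10$ steps of membership and $D$-equivalence queries outputs $f$ with probability less than $1/3$.*

**Proof:** Put $\theta=1/(100pL^2)$, so that $\varepsilon\le\theta^2/L^2$. Let $m_j=D(N_j)>0$. Define $A_0=\emptyset$ and, until all indices are included,
$$A_{t+1}=A_t\cup\{j\notin A_t: m_j\ge\theta\max_{i\notin A_t}m_i\}.$$

**Claim 1.** *The probability that $A_r$ contains all $L$ indices is at most $3r/L$.*

Call $i,j$ *close* if $\theta\le m_i/m_j\le1/\theta$. Fix $i\ne j$ and condition on $N_i$. By Markov's inequality, the chain of $N_j$ satisfies $D(S_{a+1})<\theta^2D(S_a)$ for all $a$, except with probability $L\varepsilon/\theta^2\le1/L$. In such a chain, at most one level has weight in $[\theta m_i,m_i/\theta]$. Hence $i,j$ are close with probability at most $2/L$.

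The expected number of ordered close pairs, including pairs $(i,i)$, is thus at most $3L$. Any two indices in a layer $A_{t+1}\setminus A_t$ are close. If $r$ layers contain all indices, there are at least $L^2/r$ such pairs. Markov's inequality proves the claim.

Next let $f_{-j}$ be the target with $N_j$ left out of the union. Run the learner on $f$ and on each $f_{-j}$ with the same coins and sequences. The whole run on $f_{-j}$ is independent of $N_j$. Consider three events.

(a) For every $j$, we have $d(f,f_{-j})\ge m_j/2$.

(b) For every $j$, no membership query in the run on $f_{-j}$ lies in $N_j$. Also, every function $h$ queried or output in that run satisfies
$$D\big((h\triangle f_{-j})\cap N_j\big)\le d(h,f_{-j})/2.$$

(c) For every $j$ and every equivalence query $h$ in the run on $f$ with $m_j\le2\theta\,d(h,f)$, the first point of the query's sequence in $(h\triangle f)\cup N_j$ lies outside $N_j$.

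The other needles cover an expected fraction at most $L\varepsilon$ of the weight of $N_j$, so (a) fails with probability at most $2L^2\varepsilon$. By independence and Markov's inequality, (b) fails with probability at most $2L(rp+1)\varepsilon$. Each query has a fresh sequence, so (c) fails with probability at most $2Lrp\theta$. The sum is less than $0.003$. Assume that all three events hold.

For any $h$ queried or output in the run on $f_{-j}$, write $B=h\triangle f_{-j}$ and $N=f\triangle f_{-j}\subseteq N_j$. Events (a) and (b) give
$$d(h,f)=D(B)+D(N)-2D(B\cap N)\ge m_j/2.\tag{2}$$

**Claim 2.** *If $j\notin A_t$, the runs on $f$ and $f_{-j}$ agree for the first $t$ steps.*

We use induction on $t$, the case $t=0$ being trivial. Let $j\notin A_{t+1}$, and let $i\notin A_t$ maximize $m_i$. The runs on $f$, $f_{-i}$ and $f_{-j}$ ask the same queries in step $t+1$. By (b), the membership answers for $f$ and $f_{-j}$ agree.

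For an equivalence query $h$, inequality (2) with index $i$ gives
$$m_j<\theta m_i\le2\theta\,d(h,f).$$
The error sets for $f$ and $f_{-j}$ differ only inside $N_j$. By (c), they yield the same counterexample. This proves the claim.

If some $j$ lies outside $A_r$, the output on $f$ is also the output on $f_{-j}$, and by (2) it is wrong. The success probability is therefore at most $0.3+0.003<1/3$. □

## 6. Parallel complexity of DNF formulas and halfspaces

In the Results below, $n^c\le p\le2^{n/c}$ for a sufficiently large constant $c$, and $D$ is arbitrary. Put $b=\lceil8\log p\rceil+14$. Then $\varepsilon=2^{-b}$ satisfies Theorem 3 for every $L\le n$.

Given a list of $bL$ variables, choose their signs independently and uniformly. The conjunctions of the first $0,b,\ldots,Lb$ literals form a $2^{-b}$-thinning chain. We call its needle a *random prefix term*.

### 6.1. Read-once DNF

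**Result 1.** *For the class $C$ of read-once DNF formulas,*
$$O\!\left(\sqrt{n/\log p}\right)\ge E_{C,U}(p),\qquad ME_{C,D}(p)\ge\Omega\!\left(\sqrt{n/\log p}\right).$$

Let $Z_g=\Pr_U[g=0]$. Let $g^{\le\ell}$ be the disjunction of the terms of $g$ with at most $\ell$ literals. For the upper bound we need the following.

**Lemma 2.** *Let $f,g$ be read-once DNF formulas with nonempty terms. Let $\lambda$ be the length of a shortest term that appears in exactly one of them. Under $U$ we have $d(f,g)\ge Z_f2^{-\lambda}/16$.*

**Proof:** Call this term $T$, and let $e\in\{f,g\}$ be the formula in which it does not appear. Then
$$d(f,g)\ge\Pr[T=1,\ e=0]=2^{-\lambda}\prod_{S\in e}\big(1-\Pr[S=1\mid T=1]\big).$$
The terms sharing no variable with $T$ contribute at least $Z_e$ to the product. Terms contradicting $T$ contribute 1.

Any other term $S$ shares $j\ge1$ literals with $T$. It cannot appear in the same read-once formula as $T$, so $|S|\ge\lambda$ and hence $j<|S|$. Its factor is $1-2^{j-|S|}\ge1/2$. At most one such term has $j>\lambda/2$. The others contribute at least
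$$(1-2^{-\lceil\lambda/2\rceil})^\lambda\ge1/4,$$
because $1-u\ge4^{-u}$ on $[0,1/2]$ and $\lambda\le2^{\lceil\lambda/2\rceil}$.

Thus $d(f,g)\ge Z_e2^{-\lambda}/8$. Finally, either $Z_e\ge Z_f/2$ or $d(f,g)\ge Z_f/2$. □

**Proof of Result 1:** For the lower bound take $L=\lfloor\sqrt{n/b}\rfloor$ independent random prefix terms on disjoint lists, and apply Theorem 3.

For the upper bound apply Lemma 1 in each step, with $R=\sqrt p$ and $\beta=1/(3(n+3))$, and select a formula $g\in W$. The first step uses the constant hypothesis 1. Later steps use all the functions $g^{\le\ell}$, for $0\le\ell\le n$. If $g=f$, the next step answers "yes". Otherwise define $\lambda$ as in Lemma 2.

After the first step $d(f,g)<Z_f/R$, so $\lambda>\log R-4\ge\log(2n)$. In each later step one of the hypotheses is
$$h=g^{\le\lambda-1}=f^{\le\lambda-1}.$$
If $h\ne f$, let $\ell\ge\lambda$ be the length of a shortest term of $f$ missing from $h$. Since $n2^{-\ell}\le1/2$,
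$$d(h,f)\le Z_h\,n2^{-\ell}\le2nZ_f2^{-\ell}.\tag{3}$$
By Lemmas 1 and 2, the next value of $\lambda$ exceeds $\ell+\log(R/(32n))$. Successive steps therefore exhibit terms of $f$ whose lengths increase by $\Omega(\log p)$. These lengths sum to at most $n$, so there are $O(\sqrt{n/\log p})$ steps. □

Membership queries make the upper bound computationally efficient. If $f(y)=1$ and some single flip makes $f$ false, then $y$ satisfies exactly one term. The flips that make $f$ false identify that term. So in each phase we draw $\lceil\sqrt p\rceil$ counterexamples and query every point within Hamming distance two of them.

Put $v=(\log p)/4$. The first phase uses the hypothesis 1. Each counterexample is one flip away from satisfying a given term of length at most $v$ with probability at least $2^{-v}$, and it then reveals that term. Later phases use the disjunction of the known terms. If the shortest missing term has length $\ell$, the estimate (3) applies. A given missing term of length at most $\ell+v$ is then the only term satisfied by a counterexample with probability at least $2^{-v}/(2n)$. With high probability each phase finds all these terms. Hence there are $O(\sqrt{n/\log p})$ phases, each taking parallel time polylogarithmic in $p$.

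### 6.2. DNF with short terms

**Result 2.** *For the class $C$ of $k$-DNF formulas, with $k\ge2$ fixed,*
$$O(n/\log p)\ge E_{C,U}(p),\qquad ME_{C,D}(p)\ge\Omega(n/\log p).$$

**Proof:** The upper bound is Theorem 2. Negating the target and all hypotheses preserves error sets, so it suffices to prove the lower bound for 2-CNF.

Let $L=\lfloor n/(b+1)\rfloor$. Take independent random prefix terms $T_1,\ldots,T_L$ on one common list, and further variables $z_1,\ldots,z_L$. Set
$$f=\bigwedge_{i<j}(\bar z_i\vee\bar z_j)\ \wedge\ \bigwedge_j\bigwedge_{u\in T_j}(\bar z_j\vee u),$$
where $u$ ranges over literals. Let $Y$ consist of the points where exactly one $z_j$ is 1. Outside $Y$ the function does not depend on the terms. On $Y$ it is the union of the independent needles $Y\cap\{z_j=1\}\cap T_j$. Theorem 3 applies. □

Here the upper bound is attained by the elimination rule of Valiant (1984). Start with the disjunction of all terms of length at most $k$, and delete every term satisfied by a counterexample. All errors are false positives, and the new error set is contained in the old one. The counting argument of Lemma 1 shows that, with high probability, each step divides the error by at least $\sqrt p$. For polynomial $p$, the total parallel time is $n\,\mathrm{poly}(\log n)$ for every fixed $k$.

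### 6.3. Two further classes

**Result 3.** *For the class $C$ of DNF formulas with at most $s$ terms,*
$$ME_{C,D}(p)\ge\Omega(\min\{s,\ n/\log p\}).$$
*If $p\ge16^sn^c$, then $E_{C,U}(p)\le s+1$.*

**Proof:** For the lower bound take $L=\min\{s,\lfloor n/b\rfloor\}$ independent random prefix terms on one common list.

For the upper bound, assume all terms are satisfiable. If a term $T$ does not imply an $s$-term DNF $e$, then
$$\Pr_U[T=1,\ e=0]\ge2^{-|T|-s}.\tag{4}$$
To see this, take a point of $T\setminus e$ and fix the literals of $T$ together with one false literal from each term of $e$.

Apply Lemma 1 in each step to all the functions $g^{\le j}$, for $-1\le j\le n$, where $g$ is the current formula. Use $R=s8^s$ and $\beta=1/(3(s+1))$. This takes $O(16^sn^3)$ queries. We maintain $d(f,g)<2^{-\ell-3s}$ for an increasing integer $\ell$, starting from $g=0$ and $\ell=-3s-1$.

Let $h=g^{\le\ell+2s}$. By (4), every term of $h$ implies $f$. Also,
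$$\Pr_U[f=1,\ h=0]<2^{-\ell-3s}+s2^{-\ell-2s-1}\le2^{-\ell-s}.$$
By (4) again, every term of $f$ of length at most $\ell$ implies $h$. If $f$ has no longer term, then $h=f$. Otherwise let $\ell'$ be the next term length in $f$. Then $d(h,f)\le s2^{-\ell'}$, so the next formula satisfies the invariant for $\ell'$. This happens at most $s$ times. □

Section 7 gives a tight bound for halfspaces with unrestricted weights. The next result shows that small weights do not remove the obstacle.

**Result 4.** *There is an absolute constant $a_0$ such that the class $C$ of halfspaces with integer weights of magnitude at most $n^{a_0}$ satisfies $ME_{C,D}(p)\ge\Omega(\sqrt{n/\log p})$.*

**Proof:** Let $L=\lfloor\sqrt{n/(3b)}\rfloor$ and $B=bL$. Use variables $z_1,\ldots,z_L$ and $L$ disjoint blocks of $2B$ variables. Let $u_j$ count the ones in block $j$. Define the affine forms
$$e_i=\sum_j j^i(u_j-Bz_j)\quad(i=0,1,2),\qquad e_3=\sum_jz_j-1.$$
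If all four vanish, exactly one $z_t$ is 1 and $\sum_j(j-t)^2u_j=0$. Then $u_t=B$ and all other blocks are zero. The converse is immediate. This use of convexity is as in Behrend (1946).

Let $Y$ be the set of these points. Since $|e_i|\le n^2$, the form $G=\sum_{i=0}^3(2n^2)^ie_i$ vanishes exactly on $Y$.

Order each block at random, and let $T_j$ consist of the first $b\ell_j$ variables of block $j$, where $\ell_j$ is uniform in $\{1,\ldots,L\}$. Make all choices independently. Let $f$ be the halfspace
$$2nG+\sum_j\Big(\sum_{x\in T_j}x-|T_j|z_j\Big)\ge0.$$
Its weights are polynomially bounded, and outside $Y$ it is determined by the sign of $G$.

On $Y$, it is the union over $j$ of the sets where $z_j$ and all variables of $T_j$ are 1. A point of $Y$ with $z_j=1$ has ones in exactly half of block $j$. Given that it has ones on an initial segment of the random order, it has a one on the next variable with probability at most $1/2$. These sets are therefore needles from $2^{-b}$-thinning chains, and Theorem 3 applies. □

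## 7. Monotone read-once formulas and distributions chosen by the learner

Monotone read-once formulas are learnable from polynomially many membership queries (Angluin et al., 1993), so they call for a different argument. Ours applies to a stronger oracle.

In an *ordered query*, the learner supplies a function $h$ and any linear order of $\{0,1\}^n$. It receives the first counterexample in that order, or "yes". Placing $x$ first simulates the membership query $x$. Ordering points by their first appearance in a sequence of samples from $D$ simulates a $D$-equivalence query, and $D$ may change from query to query. Lexicographically first counterexamples are another special case. The sequential version is closely related to self-directed learning (Goldman & Sloan, 1994).

We start from the nested formulas of Bshouty (1997), and hide successive blocks at random in the manner of Karp et al. (1988). A block of Bshouty's form protects the later blocks against searches for positive points. To protect them against searches for negative points as well, we alternate it with its dual.

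**Theorem 4.** *Let $p\ge n\ge8$, $w=\lceil3\log p\rceil$ and $2w(2r+1)\le n$. There is a distribution on monotone read-once formulas such that every learner using $r$ steps of $p$ ordered queries outputs the target with probability less than $1/3$.*

**Proof:** Take $2r+1$ disjoint blocks of $2w$ variables. Split each block $i$, independently and uniformly, into sets $P_i,Q_i$ of size $w$. Each block has $M=\binom{2w}{w}\ge p^3$ possible splits. Let $F_{2r+2}=0$,
$$F_i=\begin{cases}\big(\bigvee P_i\big)\vee\big((\bigwedge Q_i)\wedge F_{i+1}\big)&i\text{ odd},\\[2pt]\big(\bigwedge P_i\big)\wedge\big((\bigvee Q_i)\vee F_{i+1}\big)&i\text{ even},\end{cases}$$
and $f=F_1$.

A point *passes* an odd block if its ones in that block are exactly $Q_i$. It passes an even block if its zeros there are exactly $Q_i$. The first block that a point does not pass determines its value.

Fix the first $2t$ splits, where $t<r$, and fix an ordered query with hypothesis $h$. Call a point *deep* if it passes the first $2t+2$ blocks, and *shallow* otherwise.

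**Claim 3.** *With probability at least $1-2/M$, every deep point is preceded by a shallow counterexample.*

List, in the order of the query, the points that pass the first $2t$ blocks and have $h=0$. For each initial segment of this list, form the set of variables in block $2t+1$ that equal 1 in some point of the segment. These sets form a chain that does not depend on the split of that block. At most one set in the chain has size $w$.

Suppose that a deep point $x$ with $h(x)=0$ has no shallow counterexample before it. No earlier point of the list has a one in $P_{2t+1}$, since such a point would be a shallow counterexample. The set formed at $x$ is therefore exactly $Q_{2t+1}$. This has probability at most $1/M$.

For deep points with $h=1$, condition also on split $2t+1$. List the points that pass the first $2t+1$ blocks and have $h=1$, and accumulate their zeros in block $2t+2$. A listed point with a zero in $P_{2t+2}$ is a shallow counterexample. Thus a failure again requires $Q_{2t+2}$ to belong to a fixed chain, which has probability at most $1/M$. This proves the claim.

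Consider an ideal run in which step $t+1$ is answered using the formula with $F_{2t+3}$ replaced by 0. The queries in that step depend only on the coins and the first $2t$ splits. The replacement changes no shallow value. By Claim 3, each ideal answer is the true answer except with probability $2/M$. Hence the two runs agree except with probability $2rp/M$.

The ideal output is independent of the last split. Different last splits give different functions, since on points passing the first $2r$ blocks we have $f=\bigvee P_{2r+1}$. The success probability is at most $(2rp+1)/M<1/3$. □

**Result 5.** *Let $C$ be the class of read-once formulas, monotone read-once formulas, decision lists, halfspaces, or DNF or monotone DNF formulas with at most $n^a$ terms, where $a\ge1$ is fixed. Then*
$$O(n/\log p)\ge E_{C,U}(p),\qquad ME_{C,D}(p)\ge\Omega(n/\log p).$$
*The lower bound also holds for ordered queries.*

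**Proof:** Each formula in Theorem 4 is a decision list that tests $P_1,Q_1,P_2,Q_2,\ldots$ in turn. It is therefore a halfspace. It also has a monotone DNF with one term for each rule that outputs 1. This gives the lower bounds. Each class has $\log|C|\le\mathrm{poly}(n)$, so Theorem 2 gives the upper bounds. □

In Theorem 4, two targets that differ only in the last split are at distance at least $2^{-2w(2r+1)}$ under $U$. The proof therefore also excludes outputs with error below half this value. Together with Theorem 2, this shows that for the classes of Result 5, reaching error $\varepsilon$ under $U$ takes $\Theta(\log(1/\varepsilon)/\log p)$ steps whenever $2^{-n}\le\varepsilon\le p^{-c}$.

## 8. Conclusion and open problems

Random counterexamples can reduce the number of parallel steps substantially. For read-once DNF, Bshouty's $\Omega(n/\log n)$ bound gives way to $\Theta(\sqrt{n/\log n})$. However, no distribution makes the number polylogarithmic for read-once DNF, 2-DNF, monotone DNF or monotone read-once formulas. For each class in the table of Section 1, the uniform distribution is optimal up to a constant factor.

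Several questions remain. Theorem 1 does not cover membership queries. The bound of Result 4 is not matched by Theorem 2. Apart from the learners at the ends of Sections 6.1 and 6.2, our upper bounds use unlimited computation. In particular, we do not know whether a polynomial time learner can identify halfspaces in $O(n/\log n)$ steps of uniformly random counterexamples.
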